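# Differentiable Linearized ADMM Converges with a Permanent Weight Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Linearized ADMM (D-LADMM) keeps the constraint matrix $C$ in its residuals and replaces $C^\top$ by a learned matrix $W^\top$. Its convergence proofs let the weights return to $C$, while known results for a fixed mismatched adjoint rely on strong convexity or monotonicity-type assumptions. We show that entrywise activations make both unnecessary. Let $\chi$ be the least singular value of an independent set of columns of $C$. Within a radius of order $\chi^2$ about $C$, a repeated layer converges for all separable convex problems if and only if $W$ has the same linearly dependent column sets as $C$. The order $\chi^2$ is sharp, and the constant does not depend on the dimension. For small mismatches that violate the rank condition, the multipliers still converge and the constraint residuals are summable. For $\ell_1$–$\ell_1$ problems, every dictionary is the center of a ball of weights, each of which gives linear convergence to an exact solution for every input.

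## 1. Introduction

Learning-based optimization unrolls an algorithm into a network and trains some of its matrices. Xie et al. (2019) did this for
$$\min_{z,e}\ f(z)+g(e)\quad\text{s.t.}\quad Az+Be=x. \tag{1}$$
Their network, D-LADMM, evaluates residuals with the true matrices and applies learned weights in place of the transposes. They admit weights in a ball about $A$ and show that some sequence in this ball gives convergence. That sequence is chosen along the trajectory and tends to $A$, so the deep layers are essentially the classical algorithm. *Must the network forget its learned weights in order to converge?*

Suppose that the last trained layer is repeated indefinitely. We ask:

1. Which weights near the true matrix give convergence for every input and every entrywise activation?
2. Can a whole ball of wrong weights produce the exact solution of (1)?

The difficulty is that a wrong transpose destroys the monotonicity of the optimality system, so the usual decrease of the distance to a solution is lost. We replace that distance by two Fenchel–Young gaps, one formed with the learned matrix and one with the true matrix. The contributions are:

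- A necessary and sufficient condition for convergence near the true matrix, with a tolerance of optimal order. Strong convexity, smoothness, error bounds and the existence of a fixed point are not assumed.
- Convergence rates, and exactness of the limit for piecewise linear objectives.
- Convergence of the multipliers for all sufficiently small mismatches, and a positive answer to the second question for $\ell_1$–$\ell_1$ problems with any dictionary.

Section 2 discusses earlier work, and Section 3 sets up the iteration. Section 4 states the results, and Section 5 shows their limits. Proofs are in the Supplementary Material.

## 2. Related Work

For unrolled ISTA, Chen et al. (2018) construct weights that recover sparse signals at a linear rate. Ablin et al. (2019, Theorem 4.4) prove that if the parameters converge and the network solves the Lasso uniformly over normalized inputs, then the limiting weight is a multiple of the dictionary. We show that D-LADMM has no such rigidity on $\ell_1$–$\ell_1$ problems.

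The closest convergence results concern adjoint mismatch. Lorenz and Schneppe (2023) treat the Chambolle–Pock method when $f$ and $g^*$ are both strongly convex, with moduli whose product exceeds twice the squared mismatch. They point out that their technique fails if either modulus vanishes. Naldi and Schneppe (2025) obtain the factor $1/4$ in place of $2$ for a primal–dual Douglas–Rachford method. Both moduli vanish for $\ell_1$–$\ell_1$ problems. Chouzenoux et al. (2023) place the mismatch in a Lipschitz term, and Pesquet and Roldán (2026) treat such problems under semimonotonicity assumptions.

Several ingredients below are borrowed:

- Lemma 4.1 is a proximity estimate in the tradition of Hoffman (1952) and Hochbaum and Shanthikumar (1990).
- Lemma 4.2 adapts the step estimate of He and Yuan (2015).
- A sum of primal and dual gaps was used as an ADMM potential by Hong and Luo (2017).
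- Comparing the sign patterns of two subspaces, as in Lemma 4.4, is an idea used for reaction networks by Müller and Regensburger (2012).
- Exactness rests on the insensitivity of linear programs to small cost changes (Mangasarian and Meyer, 1979).

## 3. D-LADMM with a Repeated Layer

### 3.1 Warm-Up: A Linear Equation

With $f=0$, $g$ the indicator of $\{0\}$ and $x=0$, a layer is
$$z^+=z-W_1^\top(\lambda+Az),\qquad \lambda^+=\lambda+Az^+ .$$
Suppose $W_1^\top Az_0=\mu z_0$, and let $t\ne1$ satisfy
$$(t-1)^2+\mu(2t-1)=0. \tag{2}$$
Substitution shows that $t^k\big(z_0,\tfrac{t}{t-1}Az_0\big)$ is an orbit. The unstable root $t=1+i\epsilon$ corresponds to $\mu=\epsilon^2/(1+2i\epsilon)$. Thus a mode with singular value $\epsilon$ can be destabilized by a mismatch of order $\epsilon^2$. Nonlinear activations switch among column subsets, and Theorem 1 will show that this order still governs them.

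### 3.2 The Repeated Layer

We study $\omega_{k+1}=T(\omega_k)$, where $\omega=(z,e,\lambda)$ and $T$ is the two-weight layer
$$
\begin{aligned}
z^+&=\operatorname{prox}_f\big(z-W_1^\top(\lambda+Az+Be-x)\big),\\
e^+&=\operatorname{prox}_g\big(e-W_2^\top(\lambda+Az^++Be-x)\big),\\
\lambda^+&=\lambda+Az^++Be^+-x.
\end{aligned}\tag{3}
$$
The start $\omega_0$ is arbitrary, so it may be the output of any trained network. Write
$$u=(z,e),\quad h(u)=f(z)+g(e),\quad C=[A\ B]\in\mathbb R^{m\times d},\quad W=[W_1\ W_2].$$

Entrywise activations decouple the columns of a data matrix, so one input column suffices. Fixed entrywise parameters $\theta,\beta>0$, viewed as diagonal matrices, are absorbed by rescaling the variables. This replaces $C,W$ by $\beta^{1/2}C\theta^{-1/2}$ and $\beta^{1/2}W\theta^{-1/2}$. The model analyzed by Xie et al. becomes the case $B=W_2=I$, which is a Chambolle–Pock iteration with mismatched adjoint.

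For $k\ge1$ put
$$s_k=u_k-u_{k-1},\qquad r_k=Cu_k-x=\lambda_k-\lambda_{k-1},\qquad v_k=(s_k,r_k).$$
The two proximal steps are equivalent to
$$q_k:=-W^\top\lambda_k-Gs_k\in\partial h(u_k),\qquad Gs:=s-(W_1^\top Cs,\ W_2^\top Bs^e), \tag{4}$$
where $s=(s^z,s^e)$. Fixed points are the pairs with $Cu=x$ and $-W^\top\lambda\in\partial h(u)$.

## 4. Convergence Analysis

### 4.1 Settings

We assume $C\neq0$ and the usual step conditions $\|A\|<1$ and $\|B\|\le1$. Let $C_J$ be the submatrix with columns in $J$, and define
$$\alpha=1-\|A\|^2,\qquad \Delta=W-C,\qquad \sigma=\|\Delta\|,$$
$$\chi=\chi(C)=\min\{\sigma_{\min}(C_J):\ J\neq\emptyset,\ C_J\text{ has independent columns}\}\in(0,1].$$
Call $W$ **rank-preserving** if $\operatorname{rank}W_J=\operatorname{rank}C_J$ for every $J$. In that case $\chi(W)\ge\chi-\sigma$.

**Assumption 1.** $h(u)=\sum_jh_j(u_j)$, where each $h_j$ is proper, closed and convex and attains its minimum. There is a point $\hat u$ with $C\hat u=x$ and $\partial h(\hat u)\ne\emptyset$.

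We call such pairs $(h,x)$ *admissible*. Every nondecreasing 1-Lipschitz scalar function is a proximal map (Combettes and Pesquet, 2007). The first condition therefore covers all such activations that have a fixed point, including soft thresholding, ReLU and tanh. The second says that some output of the activations satisfies the constraint.

Throughout, $O(\cdot)$ hides absolute constants only, and $c_0\in(0,\frac12]$ is a sufficiently small absolute constant.

### 4.2 Convergence Property

Let $\mathcal F(u,q)=h(u)+h^*(q)-\langle u,q\rangle\ge0$, and define
$$P(u)=\inf_{\lambda'}\mathcal F(u,-W^\top\lambda'),\qquad D(q)=\inf_{Cu'=x}\mathcal F(u',q).$$
Separability places the minimizers near the current point, whatever the curvature of $h$.

**Lemma 4.1.** Let $h$ be separable, proper, closed and convex, and let $q\in\partial h(u)$.

(a) If $D(q)<\infty$, it is attained at some $\bar u$ with $\|\bar u-u\|\le\|Cu-x\|/\chi(C)$.

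(b) If $P(u)<\infty$ and $W\ne0$, then for every $\lambda$ it is attained at some $\bar\lambda$ with $\|\bar\lambda-\lambda\|\le\|q+W^\top\lambda\|/\chi(W)$.

For $v=(z,e,\lambda)$ define
$$E(v)=\|v\|^2-\|Az\|^2-\tfrac\alpha4\|Az+Be\|^2 .$$
Since $\|C\|^2\le2$, we have $\frac\alpha2\|v\|^2\le E(v)\le\|v\|^2$.

**Lemma 4.2.** Let $v=\omega-\omega'$, $v^+=T\omega-T\omega'$ and $\delta=\|v^+-v\|$. Then
$$E(v^+)\le E(v)-\tfrac{\alpha}{12}\delta^2+O(\sigma)\|v^+\|(\|v^+\|+\delta).$$

Applied to consecutive iterates, this estimate gains on changes of the step and loses on the step itself. The two gaps do the opposite, and a weighted sum decreases.

**Lemma 4.3.** Let $(h,x)$ be admissible and let $W$ be rank-preserving, with $\sigma\le c_0\alpha^3\chi^2$. There is $\gamma>0$ such that $\Phi_k=P(u_k)+D(q_k)+\gamma E(v_k)$ is finite and nonnegative, and
$$\Phi_k\le\Phi_{k-1}-\tfrac\alpha4\|v_k\|^2\qquad(k\ge2). \tag{5}$$

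Thus the steps vanish. Two more lemmas exclude a slow drift along flat directions of $h$ or $h^*$.

**Lemma 4.4.** Let $W$ be rank-preserving with $\sigma\le\chi/2$, and let $p_jy_j\ge0$ for all $j$. Then for each $j$,
$$|p_j|\le\|Cp\|/\chi\qquad\text{or}\qquad |y_j|\le4\operatorname{dist}(y,\operatorname{ran}W^\top)/\chi .$$

**Lemma 4.5.** Let $y_k\in\mathbb R^d$ satisfy $y_k-y_{k-1}\to0$. Let $I_j$ be nonempty closed intervals with $\operatorname{dist}(y_{k,j},I_j)\to0$. Suppose there are $K$ and $\varepsilon_a\to0$ such that
$$\|y_b-y_a\|\le K\|(y_b-y_a)_{J^c}\|+\varepsilon_a \tag{6}$$
whenever $a<b$ and $y_{k,j}\in\operatorname{int}I_j$ for all $j\in J$ and $a\le k\le b$. Then $y_k$ converges.

### 4.3 Main Results

**Theorem 1 (Convergence).** Let $\|W-C\|\le c_0\alpha^3\chi^2$. The following are equivalent.

1. $W$ is rank-preserving.
2. For every admissible $(h,x)$ and every $\omega_0$, the sequence $\omega_k$ converges to a fixed point.
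3. For every admissible $(h,x)$ and every $\omega_0$, the sequence $\omega_k$ is bounded.

If every $\min(m,d)$ columns of $C$ are independent, then *every* $W$ in this ball is rank-preserving. This holds almost surely for $C=[A\ I]$ with Gaussian $A$, as in the simulations of Xie et al.

Below, piecewise functions have finitely many pieces. For a real-valued piecewise linear $h$, let $\ell>0$ be a Lipschitz constant. Let $\tau$ be the least positive distance from $\operatorname{ran}C^\top$ to one of the finitely many boxes $\partial h(u)$, with $\tau=\infty$ if there is none. Neither number depends on $x$.

**Theorem 2 (Rate and Exactness).** Under the hypotheses of Lemma 4.3:

(a) $\min_{1\le i\le k}\|\omega_i-\omega_{i-1}\|=o(1/k)$.

(b) If $h$ is piecewise linear-quadratic, then $\omega_k$ converges R-linearly.

(c) If $h$ is real-valued and piecewise linear and $\sigma<\tau\chi/(2\ell)$, then $\lim u_k$ solves (1) exactly.

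When the rank condition fails, only the primal variable can fail to converge.

**Theorem 3 (Arbitrary Small Mismatch).** For every $C$ there is $\sigma_1>0$ with the following properties.

(a) If $\|W-C\|\le\sigma_1$, then $\sum_k\|Cu_k-x\|<\infty$ for every admissible $(h,x)$ and every $\omega_0$. Both $\lambda_k$ and $u_k-u_{k-1}$ converge, and every cluster point of $\omega_k$ is a fixed point.

(b) Let $C$ have full row rank, and let $h$ be separable, convex, real-valued, piecewise linear and coercive. There is $\sigma_2=\sigma_2(C,h)\in(0,\sigma_1]$ such that, for all $\|W-C\|\le\sigma_2$, all $x$ and all $\omega_0$, the sequence $\omega_k$ converges R-linearly and $\lim u_k$ solves (1).

Part (b) applies to $\min\kappa\|z\|_1+\|e\|_1$ subject to $Az+e=x$, for every $\kappa>0$ and every dictionary, including those with repeated columns or nonunique solutions.

### 4.4 Discussion

Theorem 1 does not come from hidden monotonicity. Take $h=0$ and $x=0$, so that the fixed-point operator is $\mathcal A(u,\lambda)=(W^\top\lambda,-Cu)$ and $\langle\omega,\mathcal A\omega\rangle=\langle\Delta u,\lambda\rangle$. If $\ker C\not\subseteq\ker W$, this quantity can tend to $-\infty$ while $\mathcal A\omega$ stays fixed. Even the weak Minty inequality $\langle\omega,\mathcal A\omega\rangle\ge-\rho\|\mathcal A\omega\|^2$ then fails for every $\rho$.

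The results have limits. The number $\chi$ can be extremely small for a large dense matrix, although Section 5 shows that any guarantee covering all activations must depend on it. The power of $\alpha$ is not optimized, and the radii in Theorem 3 are not explicit. Outside the piecewise linear case, the limit is feasible but may be biased. We do not claim that mismatch accelerates the iteration.

## 5. Examples

The following exact constructions show what cannot be improved.

**Proposition 5.1.** In each case below, the origin is a fixed point and some orbit has exponentially growing multipliers.

(a) *The order $\chi^2$ is sharp.* There are admissible examples with $B=W_2=I_2$, $\alpha\ge3/4$, arbitrarily small $\chi$, and rank-preserving $W$ with $\sigma\le8\chi^2$.

(b) *No matrix tolerates more than $\chi$.* For every $C$ and every $\sigma'>\chi$, this happens for an admissible problem and a nonempty open set of $W$ with $\sigma<\sigma'$.

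(c) *Separability is needed.* If $B=W_2=I$, $A\ne0$, and $W_1$ is not a nonnegative multiple of $A$, this happens when $f$ and $g$ are indicators of suitable subspaces.

## 6. Conclusion

D-LADMM need not return to the true matrix. With entrywise activations and a mismatch of order $\chi^2$, convergence on all problems is decided by the column dependences of the learned weight. On $\ell_1$–$\ell_1$ problems, a full ball of weights solves every instance exactly. An explicit radius for weights that change ranks remains open.

---

# Supplementary Material

A *box* is a product of closed intervals. A vector $p'$ *conforms* to $p$ if $p'_jp_j>0$ whenever $p'_j\ne0$. A *circuit vector* of $C$ is a nonzero kernel vector with minimal support. Every kernel vector is a sum of circuit vectors that conform to it (Rockafellar, 1969).

For $\sigma\le1$ we have $\|G\|\le5$ and
$$\langle s,Gs\rangle\ge(\alpha-\sigma)\|s\|^2-O(\|s\|\|Cs\|). \tag{7}$$
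To see (7), use $\langle W_2s^e,Bs^e\rangle\le\|Bs^e\|^2+\sigma\|s\|^2$ and $Bs^e=Cs-As^z$.

## A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

We first prove two Hoffman bounds for a box $Q$.

**(H1)** *If $u\in Q$ and $x\in CQ$, some $\bar u\in Q$ satisfies $C\bar u=x$ and $\|\bar u-u\|\le\|Cu-x\|/\chi(C)$.*

Choose a feasible $\bar u\in Q$ minimizing $\|\bar u-u\|_1$, and put $p=\bar u-u$. No nonzero kernel vector conforms to $p$, since subtracting a small multiple would improve $\bar u$. Hence $\{p'\text{ conforming to }p:\ Cp'=Cp\}$ is a polytope containing $p$. Its vertices are supported on independent columns, so they have norm at most $\|Cp\|/\chi(C)$.

**(H2)** *If $Y=\{y:W^\top y\in Q\}$ is nonempty, then $\operatorname{dist}(\lambda,Y)\le\operatorname{dist}(W^\top\lambda,Q)/\chi(W)$.*

Let $\bar\lambda$ be the projection of $\lambda$ onto $Y$. Then $\lambda-\bar\lambda=Wp$ for some $p$ normal to $Q$ at $W^\top\bar\lambda$. By Carathéodory's theorem we may take $p$ supported on independent columns, so $\|p\|\le\|\lambda-\bar\lambda\|/\chi(W)$. The bound follows from
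$$\|\lambda-\bar\lambda\|^2=\langle p,W^\top\lambda-W^\top\bar\lambda\rangle\le\|p\|\operatorname{dist}(W^\top\lambda,Q).$$

For (a), note that $\mathcal F(\cdot,q)$ is a sum of scalar convex functions minimized at the $u_j$. Given a feasible $u'$, it is therefore at most $\mathcal F(u',q)$ on the box with opposite corners $u$ and $u'$. By (H1), this box contains a feasible point within the stated distance of $u$. The infimum can thus be restricted to a compact set, where it is attained by lower semicontinuity.

For (b), repeat the argument with $\mathcal F(u,\cdot)$, the box with corners $q$ and $-W^\top\lambda'$, and (H2) for $-W$. ∎

### A.2 Proof of Lemma 4.2

Write $v=(u,\lambda)$ and $v^+=(u^+,\lambda^+)$. Put
$$(a,b)=u-u^+,\qquad r=Cu^+=\lambda^+-\lambda,\qquad \hat r=r+Bb.$$
Monotonicity of $\partial h$ and (4) give $\langle u^+,G(a,b)-W^\top\lambda^+\rangle\ge0$. Replacing $W$ by $C$, also inside $G$, changes the left side by at most $\eta=O(\sigma)\|v^+\|(\|v^+\|+\delta)$. With $H=\operatorname{diag}(I-A^\top A,I,I)$, the result is
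$$\langle v^+,H(v-v^+)\rangle\ge\langle r,Bb\rangle-\eta .$$
Writing $\zeta=\|b\|^2-\|Bb\|^2\ge0$, we obtain
$$\|v\|_H^2-\|v^+\|_H^2\ge\|v-v^+\|_H^2+2\langle r,Bb\rangle-2\eta\ge\alpha\|a\|^2+\zeta+\|\hat r\|^2-2\eta .$$
Since $\|Cu\|^2=\|\hat r+Aa\|^2\le2\|\hat r\|^2+2\|a\|^2$, it follows that
$$E(v)-E(v^+)\ge\tfrac\alpha2\|a\|^2+\zeta+\tfrac12\|\hat r\|^2+\tfrac\alpha4\|r\|^2-2\eta .$$
Finally, $Bb=\hat r-r$ gives $\delta^2\le\|a\|^2+\zeta+2\|\hat r\|^2+3\|r\|^2$. ∎

### A.3 Proof of Lemma 4.3

The gaps are finite, as the choices $\lambda'=0$ and $u'=\hat u$ show. Fix $k\ge2$, and put $V=\|v_k\|$ and $\delta=\|v_k-v_{k-1}\|$. Note that $\|Cs_k\|=\|r_k-r_{k-1}\|\le\delta$.

Let $\bar u,\bar\lambda$ be given by Lemma 4.1 at $(u_{k-1},q_{k-1},\lambda_{k-1})$. Since $\chi(W)\ge\chi/2$,
$$\|\bar u-u_k\|+\|\bar\lambda-\lambda_k\|=O\big((V+\delta)/\chi\big). \tag{8}$$
Use these minimizers as candidates at step $k$. The subgradient inequalities for $h$ at $u_k$ and for $h^*$ at $q_k$ give
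$$P(u_k)-P(u_{k-1})\le\langle q_k+W^\top\bar\lambda,s_k\rangle=-\langle s_k,Gs_k\rangle+\langle\bar\lambda-\lambda_k,Ws_k\rangle,$$
$$
\begin{aligned}
D(q_k)-D(q_{k-1})&\le\langle u_k-\bar u,\,q_k-q_{k-1}\rangle\\
&=-\|r_k\|^2-\langle u_k-\bar u,\ \Delta^\top r_k+G(s_k-s_{k-1})\rangle .
\end{aligned}
$$
The last equality uses $C(u_k-\bar u)=r_k$.

Both $Ws_k$ and $\Delta^\top r_k+G(s_k-s_{k-1})$ have norm $O(\delta+\sigma V)$. By (7), (8) and Young's inequality, the change in $P+D$ is at most
$$-\alpha V^2+O(\chi^{-1})(V+\delta)(\delta+\sigma V)\le-\frac\alpha2V^2+\frac{K_1}{\alpha\chi^2}\delta^2 .$$
Lemma 4.2, applied to $\omega_{k-1}$ and $\omega_{k-2}$, gives
$$E(v_k)-E(v_{k-1})\le-\frac\alpha{24}\delta^2+K_2\sigma V^2 .$$
Here $K_1,K_2$ are absolute constants and $c_0$ is small. The choice $\gamma=24K_1/(\alpha\chi)^2$ cancels the $\delta^2$ terms. If $c_0\le1/(96K_1K_2)$, then $\gamma K_2\sigma\le\alpha/4$, which proves (5). ∎

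### A.4 Proof of Lemma 4.4

Suppose $|p_j|>\|Cp\|/\chi$. By (H1) for the box with corners $0$ and $p$, some kernel vector conforms to $p$ and is nonzero at $j$. Hence some circuit vector $\pi$ has the same two properties. Let $S$ be its support. Since $W$ is rank-preserving, it has a circuit vector $\pi'$ with support $S$.

We claim that $\pi'$ can be given the signs of $\pi$. Let $\Pi$ be the orthogonal projector onto $\operatorname{ran}C_S$, which has dimension $|S|-1$. Since $\sigma<\chi$, any $|S|-1$ columns of $\Pi(C+t\Delta)_S$ are independent for $0\le t\le1$. Its kernel is therefore a continuously varying line, spanned by a vector with no zero entries. This line contains $\pi_S$ at $t=0$ and $\pi'_S$ at $t=1$, which proves the claim.

Normalize $|\pi'_j|=1$. Independence of $S\setminus\{j\}$ gives $\|\pi'\|\le1+(1+\sigma)/\chi(W)\le4/\chi$. All products $\pi'_iy_i$ are nonnegative, and $\pi'\perp\operatorname{ran}W^\top$. Thus
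$$|y_j|\le\langle\pi',y\rangle\le\|\pi'\|\operatorname{dist}(y,\operatorname{ran}W^\top).\qquad∎$$

### A.5 Proof of Lemma 4.5

Let $\pi_{k,j}=\operatorname{dist}(y_{k,j},\mathbb R\setminus I_j)$. Choose a maximal set $J$, possibly empty, with $\limsup_k\min_{j\in J}\pi_{k,j}>0$.

Suppose $y_k$ is not Cauchy. For sufficiently small $\eta>0$, every index $a$ has a later index $b$ with $\|y_b-y_a\|>\eta$, and there are $a_n\to\infty$ with $\pi_{a_n,j}\ge3\eta$ for all $j\in J$. Let $b_n$ be the first such $b$ after $a_n$. The steps vanish, so for large $n$ we have $\pi_{k,j}\ge\eta$ for $j\in J$ and $k\in[a_n,b_n]$.

For $i\notin J$, maximality forces $\max_{k\in[a_n,b_n]}\pi_{k,i}\to0$. Hence $y_{k,i}$ stays within $o(1)$ of the set of endpoints of $I_i$ on $[a_n,b_n]$. Since the steps vanish, it stays near a single endpoint. Therefore $(y_{b_n}-y_{a_n})_{J^c}\to0$, and (6) contradicts $\|y_{b_n}-y_{a_n}\|>\eta$. ∎

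### A.6 Proof of Theorem 1

**1 ⇒ 2.** By (5), $v_k\to0$. Thus $Cu_k\to x$, $q_k+W^\top\lambda_k\to0$ and $q_k-q_{k-1}\to0$.

We use a scalar fact, which follows from the one-sided continuity of one-sided derivatives:

$(*)$ If $\varphi$ is proper, closed and convex on $\mathbb R$, $t_k\to t$, $y_k\in\partial\varphi(t_k)$ and $\partial\varphi(t)\ne\emptyset$, then $\operatorname{dist}(y_k,\partial\varphi(t))\to0$.

*Step 1: for each $j$, either $u_{k,j}$ or $q_{k,j}$ converges.* Lemma 4.4 applied to $(u_a-u_b,\,q_a-q_b)$ gives
$$\min\{|u_{a,j}-u_{b,j}|,\ |q_{a,j}-q_{b,j}|\}\to0\qquad(a,b\to\infty).$$
If $u_{k,j}$ is not Cauchy, there are $\eta>0$ and arbitrarily late $a,b$ with $|u_{a,j}-u_{b,j}|>2\eta$. Every $u_{k,j}$ is more than $\eta$ from one of these two values. So every late $q_{k,j}$ is close to $q_{a,j}$ or $q_{b,j}$, and these are close to each other. Hence $q_{k,j}$ is Cauchy.

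*Step 2: $u_k$ converges.* If $u_{k,j}$ converges, let $I_j$ be the singleton containing its limit. Otherwise let $\bar q_j=\lim q_{k,j}$ and $I_j=\partial h_j^*(\bar q_j)$.

The latter interval is nonempty. It contains every finite cluster point of $u_{k,j}$. If instead $|u_{k,j}|\to\infty$, apply Lemma 4.4 to $(u_k-u^\circ,q_k)$, where $u^\circ$ minimizes $h$. This gives $\bar q_j=0$, so $u_j^\circ\in I_j$. In all cases $\operatorname{dist}(u_{k,j},I_j)\to0$, using $(*)$.

Let $J,a,b$ be as in Lemma 4.5. On $[a,b]$ we have $q_{k,J}=\bar q_J$. Moreover, $\bar q_J=-\lim W_J^\top\lambda_k$ lies in $\operatorname{ran}W_J^\top$. Summing (4) shows that
$$u_b-u_a\in L_J:=\{p:\ (Gp)_J\in\operatorname{ran}W_J^\top\}.$$
The linear map $p\mapsto(p_{J^c},Cp)$ is injective on $L_J$. Indeed, suppose it vanishes at $p\in L_J$. By (H2), $(Gp)_J=W_J^\top y$ for some $y$ with $\|y\|\le10\|p\|/\chi$. Then (7) gives
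$$(\alpha-\sigma)\|p\|^2\le\langle p,Gp\rangle=\langle\Delta p,y\rangle\le10\sigma\|p\|^2/\chi ,$$
so $p=0$. Consequently, for a constant $K$ covering the finitely many sets $J$,
$$\|u_b-u_a\|\le K\big(\|(u_b-u_a)_{J^c}\|+\|r_b-r_a\|\big).$$
Lemma 4.5 gives $u_k\to u_\infty$, and $Cu_\infty=x$.

*Step 3: $\lambda_k$ converges.* Now take $I_j=\partial h_j(u_{\infty,j})$. It contains every finite cluster point of $q_{k,j}$. If instead $|q_{k,j}|\to\infty$, apply Lemma 4.4 to $(u_k-\hat u,\,q_k-\hat q)$ with $\hat q\in\partial h(\hat u)$. This gives $u_{\infty,j}=\hat u_j$. So $I_j\ne\emptyset$ in either case, and $(*)$ gives $\operatorname{dist}(q_{k,j},I_j)\to0$.

If $q_{k,j}\in\operatorname{int}I_j$, monotonicity forces $u_{k,j}=u_{\infty,j}$. For $J,a,b$ as in Lemma 4.5, it follows that
$$\lambda_b-\lambda_a=\sum_{a<k\le b}C(u_k-u_\infty)\in\operatorname{ran}C_{J^c}.$$
Hence
$$(\chi-\sigma)\|\lambda_b-\lambda_a\|\le\|W_{J^c}^\top(\lambda_b-\lambda_a)\|\le\|(q_b-q_a)_{J^c}\|+5\|s_b-s_a\|. \tag{9}$$
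Together with (4), this verifies (6) for $q_k$, which therefore converges. Taking $J=\emptyset$ in (9) shows that $\lambda_k$ converges. The limit is a fixed point because $T$ is continuous.

**2 ⇒ 3** is immediate.

**3 ⇒ 1.** Since $\sigma<\chi$, independent columns of $C$ remain independent in $W$. If $W$ is not rank-preserving, some set $J$ is therefore independent in $W$ and dependent in $C$.

Take $x=0$ and $h(u)=\sum_{j\notin J}|u_j|$. Choose $0\ne p\in\ker C$ supported on $J$. Since $W_J^\top$ is onto, some $\lambda$ satisfies $(W^\top\lambda+Gp)_J=0$. Scale $(p,\lambda)$ so that $\|W^\top\lambda+Gp\|_\infty\le1$. Then $\omega_k=(kp,\lambda)$ satisfies (4) and the multiplier update, so it is an unbounded orbit. ∎

### A.7 Proof of Theorem 2

For any fixed point $(u^*,\lambda^*)$, with $q^*=-W^\top\lambda^*$,
$$P(u_k)+D(q_k)\le\mathcal F(u_k,q^*)+\mathcal F(u^*,q_k)=\langle u_k-u^*,q_k-q^*\rangle. \tag{10}$$

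(a) Use the limit as the fixed point. By Lemma 4.4, each coordinate product in (10) has one factor of size $O(\|v_k\|/\chi)$, and the other tends to zero. Hence $\Phi_k\le\varepsilon_k\|v_k\|$ with $\varepsilon_k\to0$.

If some $\Phi_k$ vanishes, the orbit is stationary from then on. Otherwise, for every $M$, (5) eventually gives $\Phi_{k-1}\ge\Phi_k+M\Phi_k^2$, and so eventually $\Phi_k^{-1}-\Phi_{k-1}^{-1}\ge M/2$. Thus $\Phi_k=o(1/k)$, and
$$\min_{k<i\le2k}\|v_i\|^2\le4\Phi_k/(\alpha k)=o(1/k^2).$$

(b) The map $R=T-I$ is piecewise affine and has a zero. For such a map there are $K,\varepsilon>0$ with $\operatorname{dist}(\omega,R^{-1}(0))\le K\|R(\omega)\|$ whenever $\|R(\omega)\|\le\varepsilon$ (Robinson, 1981). Since $R(\omega_{k-1})=v_k$, choosing a nearest fixed point in (10) gives $\Phi_k\le K'\|v_k\|^2$ for large $k$. By (5), $\Phi_k$ and $\|v_k\|$ decay geometrically.

(c) The vector $q=-W^\top\lambda_\infty\in\partial h(u_\infty)$ has norm at most $\ell$. By (H2), $q=W^\top y$ with $\|y\|\le2\ell/\chi$. Hence $\operatorname{dist}(q,\operatorname{ran}C^\top)\le2\sigma\ell/\chi<\tau$. By the definition of $\tau$, the compact box $\partial h(u_\infty)$ meets $\operatorname{ran}C^\top$. Together with $Cu_\infty=x$, this is the optimality condition for (1). ∎

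### A.8 Proof of Theorem 3

Here $K,K'$ denote constants depending only on $C$, and $\sigma\le\chi/2$.

We use the following theorem of Vladimirov, Elsner and Beyn (2000). Let $\mathcal M$ be a finite set of square matrices such that every trajectory $y_{k+1}=M_ky_k$, $M_k\in\mathcal M$, has $y_{k+1}-y_k\to0$. Then there is $L$ such that every trajectory has length $\sum_k\|y_{k+1}-y_k\|\le L\|y_0\|$.

In that situation, let $\nu(y)$ be $\|y\|$ plus twice the supremum of the lengths of trajectories from $y$. This is a norm, and
$$\nu(My)\le\nu(y)-\|My-y\| \tag{11}$$
for $M\in\mathcal M$. By convexity, (11) extends to $\operatorname{conv}\mathcal M$.

*Step 1: a norm for the steps.* Let $T^w$ be the layer with $W=C$ and objective $h+\langle w,\cdot\rangle$. It satisfies $\|T^w\omega-T^{w'}\omega\|\le K\|w-w'\|$.

Scalar proximal maps have difference quotients in $[0,1]$. So $T^w\omega-T^w\omega'=M_R(\omega-\omega')$, where $M_R$ is (3) with $W=C$, $x=0$ and the activations replaced by a diagonal matrix $R$ with entries in $[0,1]$. The matrix $M_R$ is affine in each entry of $R$, so it lies in the convex hull of those with $0/1$ entries. These are the layers for indicators of coordinate subspaces. Lemma 4.2 with $\sigma=0$ shows that their trajectories have vanishing steps. Let $\nu$ be the resulting norm.

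Let $G_0$ be $G$ for $W=C$, and put $w_k=\Delta^\top\lambda_k+(G-G_0)s_k$. By (4), $\omega_k=T^{w_k}\omega_{k-1}$. Therefore
$$\nu(v_{k+1})\le\nu(v_k)-\|v_{k+1}-v_k\|+K\|w_{k+1}-w_k\|. \tag{12}$$

*Step 2: a norm for the multipliers.* By Pythagoras, trajectories of the orthogonal projectors $\Pi_J$ onto $\ker C_J^\top$ have vanishing steps. Let $\nu'$ be their norm. We claim that if $y^+=y+Cp$ and $p_j(C^\top y^+)_j\le0$ for all $j$, then
$$\nu'(y^+)\le\nu'(y)-\|y^+-y\|. \tag{13}$$

By the Sherman–Morrison formula, $(I+C\operatorname{diag}(\mu)C^\top)^{-1}$ moves monotonically along a segment as one $\mu_j\ge0$ varies. For $t\ge\max_j\mu_j$, it therefore lies in the convex hull of the matrices $(I+tC_JC_J^\top)^{-1}$. Letting $t\to\infty$ places it in $\operatorname{conv}\{\Pi_J\}$.

Let $N=\{j:(C^\top y^+)_j=0\}$, and write $p_j=-\mu_j(C^\top y^+)_j$ with $\mu_j\ge0$ for $j\notin N$. Then $y^+$ minimizes $\|y'-y\|^2+\sum_{j\notin N}\mu_j(C^\top y')_j^2$ over $y'\in\ker C_N^\top$. It is thus the limit of the penalized minimizers $(I+C\operatorname{diag}(\mu)C^\top)^{-1}y$ as $\mu_j\to\infty$ on $N$. Now (11) gives (13).

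*Step 3: proof of (a).* Put $c_k=w_k+G_0s_k$, so that $q_k=-c_k-C^\top\lambda_k$. Let $\Lambda_k$ be the multiplier set of
$$\min\ h(u)+\langle c_k,u\rangle\quad\text{s.t.}\quad Cu=x .$$
On the feasible set, this objective differs by a constant from $h-\langle q_k,\cdot\rangle$, which has the unconstrained minimizer $u_k$. Theorem 1 with $W=C$ therefore provides a KKT pair. So $\Lambda_k$ is nonempty and equals the set of dual solutions.

Let $(\bar u,\bar\lambda)$ be a KKT pair of problem $k$. Apply Lemma 4.1(b), with matrix $C$, to $h+\langle c_{k+1},\cdot\rangle$ at $\bar u$ and its subgradient $c_{k+1}-c_k-C^\top\bar\lambda$. The minimizer it provides is a dual solution of problem $k+1$, so
$$\operatorname{dist}(\bar\lambda,\Lambda_{k+1})\le\|c_{k+1}-c_k\|/\chi .$$
Next let $(\bar u,\bar\lambda)$ be a KKT pair of problem $k+1$. Coordinatewise monotonicity shows that (13) applies with $y=\lambda_k-\bar\lambda$, $y^+=\lambda_{k+1}-\bar\lambda$ and $p=u_{k+1}-\bar u$. Hence $\rho_k=\operatorname{dist}_{\nu'}(\lambda_k,\Lambda_k)$ satisfies
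$$\rho_{k+1}\le\rho_k-\|r_{k+1}\|+K\big(\|w_{k+1}-w_k\|+\|v_{k+1}-v_k\|\big). \tag{14}$$

Set $\Psi_k=\rho_k+(K+1)\nu(v_k)$ and $a_k=\|r_{k+1}\|+\|v_{k+1}-v_k\|$. We have $\|w_{k+1}-w_k\|=O(\sigma)a_k$. For $\sigma\le\sigma_1(C)$, (12) and (14) give
$$\Psi_{k+1}\le\Psi_k-(1-K'\sigma)a_k\le\Psi_k-a_k/2. \tag{15}$$
Thus $\sum a_k<\infty$, so $\lambda_k\to\lambda_\infty$ and $s_k\to s\in\ker C$. If $\omega_k$ has a cluster point, then $s=\lim u_k/k=0$, and that cluster point is fixed.

*Step 4: $s=0$ in (b).* Let $\tau_0>0$ be the least absolute value of an outermost slope of an $h_j$. The limit $q_\infty=-W^\top\lambda_\infty-Gs$ exists, and $u_k/k\to s$. By (7),
$$\tau_0\|s\|\le\langle q_\infty,s\rangle\le\sigma\|\lambda_\infty\|\|s\|-(\alpha-\sigma)\|s\|^2 .$$
Full row rank gives $\frac\chi2\|\lambda_\infty\|\le\|W^\top\lambda_\infty\|\le\ell+5\|s\|$. For $\sigma$ small in terms of $C$ and $h$, these inequalities force $s=0$ and $\|\lambda_\infty\|\le2\ell/\chi$.

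*Step 5: convergence in (b).* The boxes $U_k=\partial h^*(q_k)\ni u_k$ take finitely many values. Any value $U$ taken infinitely often satisfies $U\subseteq\partial h^*(q_\infty)$ and $x\in CU$, because the graph of $\partial h^*$ and the polyhedron $CU$ are closed. For large $k$, (H1) therefore gives a feasible $\bar u_k\in U_k\subseteq\partial h^*(q_\infty)$ with $\|\bar u_k-u_k\|\le\|r_k\|/\chi$.

In particular $\lambda_k\in\Lambda_k$, so $\rho_k=0$. Put $w_\infty=\Delta^\top\lambda_\infty$. Summing (15) gives
$$\|\lambda_k-\lambda_\infty\|\le2\Psi_k\le K\|v_k\|,\qquad \|w_k-w_\infty\|\le K\sigma\|v_k\| .$$
The point $(\bar u_k,\lambda_\infty)$ lies in $\Omega=\operatorname{Fix}T^{w_\infty}$. Thus $\varepsilon_k=\operatorname{dist}_\nu(\omega_k,\Omega)$ satisfies $\varepsilon_{k-1}\le K\|v_k\|$. Applying (11) to $T^{w_\infty}$ gives, for small $\sigma$ and large $k$,
$$\varepsilon_k\le\varepsilon_{k-1}-\|v_k\|+K\|w_k-w_\infty\|\le\varepsilon_{k-1}-\|v_k\|/2 .$$
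Hence $\varepsilon_k$ and $\|v_k\|$ decay geometrically, and $\omega_k$ converges R-linearly.

Finally, $\operatorname{dist}(q_\infty,\operatorname{ran}C^\top)\le2\sigma\ell/\chi$. Taking $\sigma_2<\tau\chi/(2\ell)$ gives exactness as in Theorem 2(c). ∎

## B. Proof of Proposition 5.1

Take $x=0$ throughout.

**(a)** Identify $\mathbb R^2$ with $\mathbb C$, and let $0<\epsilon<\frac12$. Let $A$ be multiplication by $a=\epsilon e^{i\pi/4}$, and $W_1$ multiplication by $a/(1-2i\epsilon)$. All minors of both matrices are nonzero, so $W$ is rank-preserving.

A column of $A$ and a column of $I$ form a matrix with absolute determinant $\epsilon/\sqrt2$ and norm at most $\sqrt2$. Hence $\epsilon/2\le\chi\le\epsilon$, and $\sigma\le2\epsilon^2\le8\chi^2$. The map $W_1^\top A$ is multiplication by $\epsilon^2/(1+2i\epsilon)$, so Section 3.1 gives an orbit with $t=1+i\epsilon$.

**(b)** Choose $J$ attaining $\chi$, with unit singular vectors satisfying $C_Jp=\chi y$. Set $W_J=C_J-\sigma yp^\top$ for some $\sigma\in(\chi,\sigma')$, and leave the other columns unchanged. Then $\det(W_J^\top C_J)<0$, which is an open condition.

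Let $h$ be the indicator of $\{u:u_{J^c}=0\}$. The matrix $W^\top C+G$ is lower triangular with unit diagonal. Thus $\det(W^\top C+\xi^2G)_{JJ}$ is negative at $\xi=0$ and equals $1$ at $\xi=1$. Choose a root $\xi\in(0,1)$ and a corresponding null vector $u$, extended by zero. With $t=1/(1-\xi)>1$, the sequence $t^k(u,Cu/\xi)$ satisfies (4) and the multiplier update. Its multiplier is nonzero because $J$ is independent.

**(c)** We first find unit vectors $p,y$ such that $a=y^\top Ap$ and $b=y^\top W_1p$ satisfy $ab<0$. Suppose there are none. If two linear forms have a nonnegative product and the first is nonzero, the second is a nonnegative multiple of the first. Fixing $y_0$ with $A^\top y_0\neq0$ therefore gives $W_1^\top y_0=cA^\top y_0$ with $c\ge0$. Likewise $W_1p=c(p)Ap$ whenever $y_0^\top Ap\ne0$, and pairing with $y_0$ gives $c(p)=c$. By density $W_1=cA$, a contradiction.

Let $f$ and $g$ be the indicators of $\mathbb Rp$ and $y^\perp$. For $\mu=ab<0$, equation (2) has a root $t>1$. Substitution in (3) shows that
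$$(z_k,e_k,\lambda_k)=t^k\Big(p,\ ay-Ap,\ \frac{at}{t-1}\,y\Big)$$
is an orbit. ∎
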